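# A short proof of the error bounds for stability selection with subsamples of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beinrucker, Dogan and Blanchard (Stat Comput 26:1059–1077, 2016) bounded the expected numbers of false positives and false negatives of stability selection when the data are repeatedly split into $L$ disjoint subsamples. We derive all four inequalities of their main theorem from the expectation of one explicit function of a binomial variable. The proof uses only the binomial theorem and the inequalities of Jensen and Markov. With no extra work it gives smaller constants and a slightly wider parameter range. We also give short proofs of their two theorems on selection from noisy scores.

## 1 Introduction

### 1.1 Motivation

Stability selection (Meinshausen and Bühlmann 2010) runs a variable selection procedure, the *base method*, on many subsamples and retains the covariates that are chosen often. Much of its appeal lies in error bounds that hold for any base method. Beinrucker et al. (2016, Theorem 1) extended these bounds from half-samples to $L$ disjoint subsamples.

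Their theorem is more precise than a standard concentration inequality in two respects. A selection threshold $\tau$ may be rounded *up* to a multiple of $1/L$ in the exponent, although the selection frequency takes values on a much finer grid. Also, the expected number of errors is bounded *relative* to that of the base method. We show that one choice of test function accounts for both features.

### 1.2 Contributions

We give a self-contained proof of the full theorem. The original proof uses an auxiliary selection frequency, two lemmas about it, the Chernoff bound, and two monotonicity properties involving the Kullback–Leibler divergence. We need none of these. Nothing is differentiated or optimised, and the divergence enters only through its definition.

As a secondary contribution, we shorten the proofs of Theorems 2 and 3 of the same paper, which motivate the use of covariate subsets.

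### 1.3 Overview of results

The number of subsamples in one split that select a given covariate is binomial. To this count we apply a function of the form
$$f(j)=j\,a^j b^{L-j},$$
interpolated linearly between the integers. The term $a^jb^{L-j}$ is a likelihood ratio and supplies the exponent. The factor $j$ makes the bound proportional to the base selection probability. The interpolation rounds the threshold up.

This yields the relative bound on false positives, and the other three inequalities follow at once. For the rounded threshold, the constant improves by the factor $L-\lceil \tau L\rceil+1$.

### 1.4 Organization of the paper

Section 2 recalls the procedure and discusses earlier arguments. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A, that of the main theorem in Appendix A.1.

## 2 Methods

### 2.1 Description of the algorithm

The data are $N$ i.i.d. observations, each consisting of $D$ covariates and an outcome. Fix integers $T\ge1$ and $1\le L\le N$, and a threshold $\tau\in(0,1)$. The main theorem concerns the following procedure.

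1. For $t=1,\dots,T$, draw $L$ disjoint subsets of $\{1,\dots,N\}$ of size $\lfloor N/L\rfloor$, independently of the data.
2. Run the base method on each of the corresponding subsamples. Let $B_t(d)\in\{0,\dots,L\}$ be the number of runs in round $t$ that select covariate $d$.
3. Return
$$S=\{d:\Pi(d)\ge\tau\},\qquad\text{where}\quad \Pi(d)=\frac1{LT}\sum_{t=1}^T B_t(d).$$

If the base method is randomized, each run uses its own independent randomness.

### 2.2 Comparison to previous work

For $L=2$, Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) compare the selection frequency with the frequency of simultaneous selection in both halves. Beinrucker et al. (2016) generalize this approach. Their first lemma compares $\Pi(d)$ with the fraction of rounds in which $B_t(d)\ge\ell_0$. Their second bounds the tail of that fraction by the inequalities of Markov and Chernoff. To pass from an individual selection probability to a common level $\theta$, they use the monotonicity of
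$$x\mapsto e^{-L\,\mathrm{KL}(\ell_0/L,\,x)}\qquad\text{and}\qquad x\mapsto x^{-1}e^{-L\,\mathrm{KL}(\ell_0/L,\,x)}$$
on two different intervals, where $\mathrm{KL}$ is the divergence defined in Section 3.1. The verification of these two facts is left to the reader.

The use of Jensen's inequality for an average of dependent sums is due to Hoeffding (1963, Section 5). For a covariate with base selection probability at most $\theta<\tau$, his argument gives $\mathbb P[\Pi(d)\ge\tau]\le e^{-L\,\mathrm{KL}(\tau,\theta)}$. This proves inequality (1) below, even with constant one, when $\ell_0\le\tau L$. It does not prove the whole theorem. For $L=2$ and $\tau=3/4$, it is of order $\theta^{3/2}$ as $\theta\to0$, whereas the theorem asserts $2\theta^2$. The recent sub-Gaussian bound of Sun and Melikechi (2026, Lemma 4.1), for independently drawn subsamples, does not tend to zero with $\theta$.

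Replacing the exponential by other convex functions is also an established technique; see Bentkus (2004) and Pelekis et al. (2015). The closest result is Theorem 1.16 of Pelekis and Ramon (2015), which bounds the tail of a U-statistic by binomial expectations of increasing convex functions. The last step of our lemma is an instance of that argument. The likelihood ratio we use is the exponential tilt behind the bound of Chernoff (1952), and averaging likelihood ratios over sample splits is familiar from Wasserman et al. (2020).

What we add is the particular test function, and the observation that it delivers the entire theorem in one calculation. For $L=\ell_0=2$ it is, on the integers, a multiple of the indicator of simultaneous selection, so that we essentially recover the argument of Shah and Samworth.

## 3 Analysis

### 3.1 Subsampling of observations

Let $S^{\mathrm{base}}$ be the output of the base method on an i.i.d. sample of size $\lfloor N/L\rfloor$. For $\theta\in(0,1)$ put
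$$p_L(d)=\mathbb P[d\in S^{\mathrm{base}}],\qquad A=\{d:p_L(d)\le\theta\}.$$
Covariates in $A$ are regarded as uninformative. Complements are taken in $\{1,\dots,D\}$. For $x\in[0,1]$ write
$$\mathrm{KL}(x,\theta)=x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta}.$$
Throughout, $0\log0=0$ and $0^0=1$.

**Theorem 1.** *Let $\theta,\tau\in(0,1)$ and let $\ell_0$ be an integer.*

*If $\theta<\tau$ and $\lceil L\theta\rceil\le\ell_0\le\lceil L\tau\rceil$, then, with $C=\dfrac{L-\ell_0+1}{\tau L-\ell_0+1}$,*
$$\mathbb E|S\cap A|\le C\,e^{-L\,\mathrm{KL}(\ell_0/L,\theta)}\,|A|,\tag{1}$$
$$\mathbb E|S\cap A|\le C\,\frac{e^{-L\,\mathrm{KL}(\ell_0/L,\theta)}}{\theta}\,\mathbb E|S^{\mathrm{base}}\cap A|.\tag{2}$$

*If $\tau<\theta$ and $\lfloor L\tau\rfloor\le\ell_0\le\lfloor L\theta\rfloor$, then, with $C'=\dfrac{\ell_0+1}{\ell_0-\tau L+1}$,*
$$\mathbb E|S^c\cap A^c|\le C'\,e^{-L\,\mathrm{KL}(\ell_0/L,\theta)}\,|A^c|,\tag{3}$$
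$$\mathbb E|S^c\cap A^c|\le C'\,\frac{e^{-L\,\mathrm{KL}(\ell_0/L,\theta)}}{1-\theta}\,\mathbb E|(S^{\mathrm{base}})^c\cap A^c|.\tag{4}$$

Dividing each inequality by its last factor and minimising over $\ell_0$ gives Theorem 1 of Beinrucker et al. (2016). Their statement excludes $\ell_0=\lceil L\theta\rceil$ from (2) and $\ell_0=\lfloor L\theta\rfloor$ from (4). These exclusions are not needed here.

**Remark 1.** The proof establishes the theorem with $C$ and $C'$ replaced by
$$\frac1{\min\{1,\ \tau L-\ell_0+1\}}\le C\qquad\text{and}\qquad\frac1{\min\{1,\ \ell_0-\tau L+1\}}\le C'.$$
For example, if $L=8$, $\tau=0.45$ and $\ell_0=4$, the right-hand sides of (1) and (2) are divided by five.

The gain carries over to Corollaries 1 and 2 of Beinrucker et al. (2016), which take the following form.

**Corollary 1.** *Let $q_L=\mathbb E|S^{\mathrm{base}}|$ satisfy $0<q_L/D<\tau$. Suppose that $p_L$ is constant on a set $\mathcal N$ of noise covariates and exceeds $q_L/D$ outside $\mathcal N$. Then for every integer $\ell_0$ with $\lceil Lq_L/D\rceil\le\ell_0\le\lceil L\tau\rceil$,*
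$$\mathbb E|S\cap\mathcal N|\le\frac{e^{-L\,\mathrm{KL}(\ell_0/L,\,q_L/D)}}{\min\{1,\ \tau L-\ell_0+1\}}\,|\mathcal N|.$$

### 3.2 Randomization by taking covariate subsets

The remaining two results of Beinrucker et al. (2016) are independent of Theorem 1. For each $D$, one observes
$$\hat Q_d=Q_d+\varepsilon_d,\qquad d=1,\dots,D.$$
The true scores $Q_d$ are deterministic and may depend on $D$. The errors $\varepsilon_d$ are i.i.d. with a fixed law. Let $\hat d_D$ be a maximiser of $\hat Q_d$, and put $A_{D,\theta}=\{d:Q_d\le\theta\}$ for real $\theta$.

Under heavy-tailed noise, choosing the best observed score is asymptotically no better than guessing.

**Theorem 2.** *Suppose that all $Q_d$ lie in a fixed interval $[0,M]$, that the noise law is in the maximum domain of attraction of a Fréchet distribution, and that $|A_{D,\theta}|/D\to\eta\in[0,1]$. Then $\mathbb P[\hat d_D\in A_{D,\theta}]\to\eta$ as $D\to\infty$.*

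Gaussian noise behaves differently.

**Theorem 3.** *Suppose that the noise is normal and $\liminf_{D\to\infty}|A_{D,\theta}^c|/D>0$. Then $\mathbb P[\hat d_D\in A_{D,\theta'}]\to0$ for every $\theta'<\theta$.*

The original proofs pass to the joint limit law of two maxima and compare their normalising constants. For Theorem 2 we only use that a single maximum is unlikely to fall in any given interval of length $2M$, which also avoids a case distinction on $\eta$. For Theorem 3 a union bound replaces extreme value theory. A similar contrast between the two kinds of noise is studied by Gui et al. (2026) for best-of-$N$ selection.

## 4 Discussion/Conclusion

The four error bounds for stability selection with $L$ disjoint subsamples follow from a single tail inequality, Lemma 1 below. The only property of the procedure that is used is that each round produces a binomial count. The rounds may therefore depend on each other in any way.

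The argument does not address how $p_L(d)$ changes with $L$. That depends on the base method, and it remains the main obstacle to a principled choice of the subsample size.

## A Proofs of theoretical results

### A.1 Proofs of Section 3.1

**Lemma 1.** *Let $B_1,\dots,B_T$ each have law $\mathrm{Bin}(L,p)$, with arbitrary dependence, and let $\bar B$ be their average. Let $\theta\in(0,1)$, and let $k$ be an integer with $p\le\theta\le k/L\le1$. Then for $0<\delta\le1$,*
$$\mathbb P[\bar B\ge k-1+\delta]\le\frac{p}{\delta\theta}\,e^{-L\,\mathrm{KL}(k/L,\theta)}.$$

*Proof.* Put
$$a=\frac{k/L}{\theta},\qquad b=\frac{1-k/L}{1-\theta},\qquad f(j)=j\,a^jb^{L-j}\quad(j=0,\dots,L),$$
and extend $f$ to $[0,L]$ by linear interpolation. Then $a\ge1\ge b\ge0$ and $f(k)=k\,e^{L\,\mathrm{KL}(k/L,\theta)}$.

The function $f$ is nonnegative, nondecreasing and convex. Indeed, if $b>0$ it interpolates $b^Lx(a/b)^x$, which has these properties on $[0,\infty)$, and if $b=0$ it vanishes on $[0,L-1]$.

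Since $pa+(1-p)b\le\theta a+(1-\theta)b=1$, the binomial theorem gives
$$\mathbb Ef(B_t)=\sum_{j=1}^L L\binom{L-1}{j-1}(pa)^j\big((1-p)b\big)^{L-j}=Lpa\,\big(pa+(1-p)b\big)^{L-1}\le\frac{kp}{\theta}.$$
By interpolation, $f(k-1+\delta)\ge\delta f(k)$. The inequalities of Markov and Jensen now yield
$$\delta f(k)\,\mathbb P[\bar B\ge k-1+\delta]\le\mathbb Ef(\bar B)\le\frac1T\sum_{t=1}^T\mathbb Ef(B_t)\le\frac{kp}{\theta}.$$
Divide by $\delta f(k)$. ∎

*Proof of Theorem 1 and Remark 1.* Disjoint subsamples of i.i.d. data are independent, so $B_t(d)\sim\mathrm{Bin}(L,p_L(d))$. The average of these counts over $t$ is $L\,\Pi(d)$.

Let $\theta<\tau$. Take $k=\ell_0$ and $\delta=\min\{1,\tau L-\ell_0+1\}>0$. Then $k-1+\delta\le\tau L$, and $1/\delta\le C$ because $L-\ell_0+1\ge\max\{1,\tau L-\ell_0+1\}$. Summing Lemma 1 over $d\in A$ gives
$$\mathbb E|S\cap A|\le\frac{e^{-L\,\mathrm{KL}(\ell_0/L,\theta)}}{\delta\theta}\sum_{d\in A}p_L(d).$$
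The sum equals $\mathbb E|S^{\mathrm{base}}\cap A|$ and is at most $\theta|A|$. This proves (2) and (1).

Let $\tau<\theta$. Take $k=L-\ell_0$ and $\delta=\min\{1,\ell_0-\tau L+1\}>0$. As before, $k-1+\delta\le(1-\tau)L$ and $1/\delta\le C'$. The counts $L-B_t(d)$ have law $\mathrm{Bin}(L,1-p_L(d))$, and their average exceeds $(1-\tau)L$ when $d\notin S$. Apply Lemma 1 to them for each $d\in A^c$, with $1-\theta$ in place of $\theta$. As $\mathrm{KL}(1-x,1-\theta)=\mathrm{KL}(x,\theta)$, we obtain
$$\mathbb E|S^c\cap A^c|\le\frac{e^{-L\,\mathrm{KL}(\ell_0/L,\theta)}}{\delta(1-\theta)}\sum_{d\in A^c}\big(1-p_L(d)\big).$$
The sum equals $\mathbb E|(S^{\mathrm{base}})^c\cap A^c|$ and is at most $(1-\theta)|A^c|$. This proves (4) and (3). ∎

*Proof of Corollary 1.* The average of $p_L$ over all covariates is $\theta:=q_L/D$. Since $p_L>\theta$ outside $\mathcal N$, its common value on $\mathcal N$ is at most $\theta$. Hence $A=\mathcal N$, and (1) with the constant of Remark 1 gives the claim. ∎

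### A.2 Proofs of Section 3.2

*Proof of Theorem 2.* Let $Z_n$ be the maximum of $n$ independent noise variables. We use the standard normalisation in the Fréchet domain of attraction (Embrechts et al. 1997, Theorem 3.3.7): there are constants $c_n\to\infty$ such that the distribution function $G_n$ of $Z_n/c_n$ converges to a Fréchet distribution function $G$. Since $G$ is a continuous distribution function, it is uniformly continuous and the convergence is uniform. Therefore
$$\rho_n:=\sup_x\mathbb P[|Z_n-x|\le M]\le2\|G_n-G\|_\infty+\sup_y\big(G(y+2M/c_n)-G(y)\big)\longrightarrow0.$$

Let $d^*$ maximise $\varepsilon_d$, with ties broken uniformly at random. By symmetry, $d^*$ is uniform on $\{1,\dots,D\}$. Let $U$ and $U'$ be the maxima of the noise over $A_{D,\theta}$ and over its complement, with $\max\emptyset=-\infty$. If $|U-U'|>M$, then $\hat d_D$ and $d^*$ lie in the same one of these two sets.

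The variables $U$ and $U'$ are independent, and one of them is a maximum of at least $D/2$ terms. Conditioning on the other gives
$$\left|\mathbb P[\hat d_D\in A_{D,\theta}]-\frac{|A_{D,\theta}|}{D}\right|\le\mathbb P[|U-U'|\le M]\le\sup_{n\ge D/2}\rho_n\longrightarrow0.\qquad∎$$

*Proof of Theorem 3.* After centring the noise and rescaling scores and thresholds, we may assume that the noise is standard normal, with density $\varphi$ and upper tail $\bar\Phi$. Put $\Delta=\theta-\theta'$, and choose $c>0$ with $|A_{D,\theta}^c|\ge cD$ for all large $D$.

Define $u>0$ by $D\bar\Phi(u)=u$, so that $u\to\infty$ as $D\to\infty$. Integrating $\varphi(x+\Delta)\le e^{-\Delta u}\varphi(x)$ over $x\ge u$ gives $\bar\Phi(u+\Delta)\le e^{-\Delta u}\bar\Phi(u)$.

Suppose that all noise variables are at most $u+\Delta$, and that one with index in $A_{D,\theta}^c$ exceeds $u$. Then all observed scores in $A_{D,\theta'}$ are at most $\theta+u$ and some other observed score is larger, so $\hat d_D\notin A_{D,\theta'}$. Hence, for large $D$,
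$$\mathbb P[\hat d_D\in A_{D,\theta'}]\le D\bar\Phi(u+\Delta)+\big(1-\bar\Phi(u)\big)^{cD}\le ue^{-\Delta u}+e^{-cu}\longrightarrow0.\qquad∎$$
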